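# Open sets of optimal spirals for an inverted spherical pendulum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the stabilization of a system with two degrees of freedom near an equilibrium. The control lies in a disk, and the integrand of the cost behaves like $|x|^p$, $p\ge2$. For the quadratic cost, Manita and Ronzhina found optimal logarithmic spirals. We determine how large the family of spirals can be. Let $p_*\approx3.718$ be the largest root of $28p^3-119p^2+57p-6$. For $p<p_*$ the spirals near the equilibrium fill exactly two two-dimensional surfaces. For $p>p_*$ they fill a nonempty open set, which is never dense. The second case includes the nonlinear inverted spherical pendulum with the mean square deviation of the height as the cost. For $p>p_*$ the homogeneous model problem also has optimal spirals with periodic modulation, and for some $p$ near $p_*$ it has optimal controls that are quasi-periodic in logarithmic time.

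*Key words:* singular extremal, Fuller problem, logarithmic spiral, blow-up, Hopf bifurcation, inverted spherical pendulum.

*Mathematics Subject Classification:* 34H05, 34H15, 49K15, 49N90.

## 1. Introduction

The inverted pendulum on a moving base is a standard test problem for stabilization. If the force is bounded and only the deviation from the vertical is penalized, then from nearby states the optimal motion reaches the upper equilibrium in finite time. The equilibrium is a singular mode: the maximum condition of Pontryagin's principle does not determine the control there.

The junction with such a mode is irregular. For a scalar control the basic example is Fuller's chattering [1, 2]. For a control in a triangle, chaotic junctions occur [3]. For the homogeneous problem with quadratic cost and control in a disk, Zelikin and Borisov [2] and Chukanov and Milyutin [4] found optimal logarithmic spirals, along which the control makes infinitely many turns in finite time. See [5] for a recent study of problems with control in a disk. Optimal controls that wind irrationally on a torus are known for problems of higher order with controls of higher dimension [6].

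Manita and Ronzhina [7] proved that the spirals persist for the linearized spherical pendulum with quadratic cost. Spiral extremals were then constructed near second-order singular points of general Hamiltonian systems [8, 9], in a rocket control problem [10], and under nonlinear perturbations [11]. The spirals of [7] form two-dimensional surfaces in the four-dimensional state space. To our knowledge, none of the later results gives an open set of initial states whose optimal solutions are spirals.

We show that the answer depends on the order $p$ of the cost, and that the threshold is a cubic irrationality $p_*\approx3.718$. For $2\le p<p_*$, in particular in the setting of [7], the two-dimensional family cannot be enlarged. For $p>p_*$ the spirals fill an open set. The value $p=4$ arises for the pendulum when the deviation is measured by the loss of height, and we treat its exact nonlinear equations. We also show that spirals are never generic. For $p>p_*$ this forces a third type of junction, which is neither a spiral nor asymptotically one-dimensional.

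We follow [2, 3, 7] in blowing up the singular point and studying a periodic solution of the resulting system. Reduction by dilations and rotations is also a standard tool [2].

## 2. Problem formulation

A point mass $m_B$ is joined by a massless rod of length $l$ to a support of mass $m_S$. The support has position $w\in\mathbb R^2$ in a horizontal plane and is driven by the force $-u$, $|u|\le1$. Near the upper equilibrium the mass is at $(w+lx,\ l\sqrt{1-|x|^2})$, where $x\in\mathbb R^2$. The Lagrangian is
$$
\frac{m_S+m_B}{2}|\dot w|^2+m_Bl\langle\dot w,\dot x\rangle+\frac{m_Bl^2}{2}\Big(|\dot x|^2+\frac{\langle x,\dot x\rangle^2}{1-|x|^2}\Big)-m_Bgl\sqrt{1-|x|^2}.
$$
Eliminating $\ddot w$ from the equations of motion, we obtain
$$
l\Big(m_SE+(m_S+m_B)\frac{xx^{\top}}{1-|x|^2}\Big)\ddot x=u+\frac{(m_S+m_B)g\,x}{\sqrt{1-|x|^2}}+O(|x||\dot x|^2).\tag{1}
$$
Here $E$ is the identity matrix, and the last term is an analytic function of $(x,\dot x)$. We choose units with $m_Sl=1$. As in [7], the motion of the support is not penalized.

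The mean square horizontal deviation is proportional to $\int_0^\infty|x|^2dt$. The loss of height is $h=l(1-\sqrt{1-|x|^2})$, so its mean square is
$$
\int_0^\infty h^2\,dt=l^2\int_0^\infty\frac{|x|^4}{(1+\sqrt{1-|x|^2})^2}\,dt.\tag{2}
$$
Up to constant factors, both costs lead to the following problem, with $p=2$ and $p=4$ respectively.

## 3. Optimal control problem. Main results

**Problem 1 (P1).**
$$
J=\int_0^\infty L(x)\,dt\to\inf,\qquad L(x)=\ell(x)\frac{|x|^p}{p},
$$
$$
\dot x=y,\qquad \dot y=f(x,y)+G(x)u,\qquad |u|\le1,\qquad q(0)=q^0 .
$$
Here $p\ge2$, $x,y,u\in\mathbb R^2=\mathbb C$ and $q=(x,y)$. The functions $f$, $G$ and $\ell>0$ are $C^\infty$ near the origin, with $f(0,0)=0$, $G(0)=E$ and $\ell(0)=1$. The problem of [7] is the case $p=2$, $f=Kx$, $G=E$, $\ell=1$.

**Problem 2 (P2)**, the *model problem*, is P1 with $f=0$, $G=E$, $\ell=1$.

Put
$$
\delta_\lambda(x,y)=(\lambda^2x,\lambda y),\qquad \mu(q)=(|x|^2+|y|^4)^{1/4},\qquad \Sigma=\{\mu=1\},\qquad U=\{0<\mu<\varepsilon_*\},
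$$
where $\varepsilon_*>0$ is sufficiently small, depending on the data of P1. A *cone* is a set $\{\delta_\lambda q:\ q\in O,\ 0<\lambda<\varepsilon_*\}$ with $O\subset\Sigma$ nonempty and open. A cone occupies the same positive fraction of the volume of every set $\{\mu<\varepsilon\}$, $\varepsilon\le\varepsilon_*$.

By Lemma 1 below, optimal solutions from $U$ exist and hit the origin at a finite time $T$. We write $\tau=T-t$. An optimal solution is called

- a *spiral* if $x=X\tau^{2+i\alpha}(1+o(1))$ as $\tau\to0$, for some $X\in\mathbb C\setminus\{0\}$ and $\alpha\in\mathbb R$;
- *flat* if $(x\wedge y)/\mu(q)^3\to0$ as $\tau\to0$, where $x\wedge y=\det(x,y)$.

For example, one-dimensional chattering solutions are flat. Let $\mathcal S\subset U$ be the set of initial states of spirals. Let $\mathcal F\subset U$ be the set of states all of whose optimal solutions are flat.

The polynomial
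$$
\chi(p)=28p^3-119p^2+57p-6
$$
takes the values $-6,\ \frac54,\ -144,\ -150,\ 110$ at $p=0,\ \frac14,\ 2,\ 3,\ 4$. So it has exactly one root $p_*$ in $[2,\infty)$. This root is simple and lies in $(3,4)$. It is irrational, because the numerator of a rational root would divide $6$.

**Theorem 1.** *Let $p\ge2$, $p\ne p_*$.*

(a) *A spiral starting in $U$ is the only optimal solution with its initial state. It has $\alpha=\pm\sqrt{3p-1}$ and $|X|=1/(3\sqrt{p(p+1)})$, and for some $\sigma>0$*
$$
\begin{aligned}
x&=X\tau^{2+i\alpha}(1+O(\tau^\sigma)),\\
y&=-(2+i\alpha)X\tau^{1+i\alpha}(1+O(\tau^\sigma)),\\
u&=(2+i\alpha)(1+i\alpha)X\tau^{i\alpha}(1+O(\tau^\sigma)).
\end{aligned}
$$

(b) *If $p<p_*$, then $\mathcal S$ consists of two smooth two-dimensional surfaces, one for each sign of $\alpha$.*

(c) *If $p>p_*$, then $\mathcal S$ is open and contains a cone.*

**Corollary.** *For the nonlinear pendulum (1) with the cost (2), the optimal solution is unique and is a spiral with $\alpha=\pm\sqrt{11}$ for all initial states in a cone.*

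The next theorem shows that "open" cannot be improved to "open and dense".

**Theorem 2.** *Let $p\ge2$.*

(a) *The set $\mathcal F$ is open, contains a cone, and is disjoint from $\mathcal S$.*

(b) *For $q^0\in U\setminus\mathcal F$ the optimal solution is unique. Its control is continuous on $[0,T)$ and makes infinitely many turns along $S^1$.*

(c) *If $p>p_*$, then every path in $U$ from $\mathcal S$ to $\mathcal F$ contains a state whose optimal solution is neither a spiral nor flat.*

In the model problem we can describe this third type. For $x\neq0$ put $v=y|x|^{1/2}/x\in\mathbb C$. Two states have the same $v$ exactly when they differ by a rotation and a dilation. We call an optimal solution of P2 a *modulated spiral* if $v$ is a nonconstant periodic function of $\log\tau$ with $\operatorname{Im}v\ne0$.

**Theorem 3.** (a) *Let $p>p_*$. Then P2 has modulated spirals. If an optimal solution of P2 is neither a spiral nor flat, then the limit set of $v(t)$ as $t\to T$ is the closed curve traced by $v$ along a modulated spiral.*

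(b) *There are values of $p$ arbitrarily close to $p_*$ for which P2 has a modulated spiral whose control, as a function of $\log\tau$, is quasi-periodic with two rationally independent frequencies and is not periodic.*

We do not determine $\mathcal S$ for $p=p_*$, the number of modulated spirals, or the side of $p_*$ on which the values in Theorem 3(b) lie.

### 3.1. Optimal solutions and singular control

For $\varepsilon$ of either sign, let $P^\varepsilon$ be Problem 1 with the data
$$
f_\varepsilon(x,y)=f(\varepsilon^2x,\varepsilon y),\qquad G_\varepsilon(x)=G(\varepsilon^2x),\qquad L_\varepsilon(x)=\ell(\varepsilon^2x)|x|^p/p,
$$
and let $V_\varepsilon$ be its value function. Thus $P^1$ is P1 and $P^0$ is P2. For $\lambda>0$, a trajectory $q(t)$ is optimal in $P^\varepsilon$ if and only if $\delta_{1/\lambda}q(\lambda t)$ is optimal in $P^{\lambda\varepsilon}$. This *scaling* divides the cost by $\lambda^{2p+1}$. Below, $c$ and $C$ denote positive constants.

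The first lemma extends to P1 a well-known estimate for the quadratic case [2].

**Lemma 1.** *There are $\varepsilon_0>0$ and $R>1$ with the following property. If $|\varepsilon|\mu(q^0)\le\varepsilon_0$, then $P^\varepsilon$ has an optimal solution. Every optimal solution stays in $\{\mu\le R\mu(q^0)\}$, reaches the origin at a finite time $T$, and remains there. For $t\le T$ it satisfies $c\mu(q(t))\le T-t\le C\mu(q(t))$.*

*Proof.* We first show that there is $\varepsilon_1>0$ such that, if $|\varepsilon|\mu(q)\le\varepsilon_1$, then
$$
V_\varepsilon(q)\le C_1\mu(q)^{2p+1},\qquad \int_0^{\mu(q)}L_\varepsilon\,dt\ge c_1\mu(q)^{2p+1}\tag{3}
$$
for every admissible trajectory from $q$. By scaling we may take $q\in\Sigma$.

Cubic polynomials with $|\ddot x|\le\frac12$ bring all points of $\Sigma$ to the origin in a fixed time, and they are admissible for small $\varepsilon$. This gives the first bound. For small $\varepsilon$, every admissible trajectory from $\Sigma$ has $|\ddot x|\le2$ on $[0,1]$. The curves with this property and with initial data in $\Sigma$ form a compact subset of $C^1[0,1]$ that does not contain zero. This gives the second bound.

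Choose $R>1$ with $c_1R^{2p+1}>2C_1$, put $\varepsilon_0=\varepsilon_1/R$, and let $q^0\in\Sigma$. By (3), a trajectory of cost at most $2C_1$ never reaches the level $\mu=R$. Existence now follows from the Arzelà–Ascoli theorem, weak-$*$ compactness of the controls and Fatou's lemma.

Along an optimal solution put $t_0=t$ and $t_{n+1}=t_n+\mu(q(t_n))$. By (3),
$$
V_\varepsilon(q(t_{n+1}))\le(1-c_1/C_1)V_\varepsilon(q(t_n)).
$$
Hence $\mu(q(t_n))$ decays geometrically, and $T-t\le C\mu(q(t))$. The solution then stays at the origin because $V_\varepsilon(0)=0$. Finally, $\mu(q(t))\le C(T-t)$ because $\ddot x$ is bounded. ∎

The proof shows that optimal solutions near the origin do not depend on how the system and the nonnegative integrand are continued away from it. So for the pendulum they are optimal among all motions.

Apply the maximum principle on $[0,T+1]$ with fixed ends and
$$
H=-\lambda_0L_\varepsilon+\langle\phi,y\rangle+\langle\psi,f_\varepsilon+G_\varepsilon u\rangle .
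$$
On the singular arc $[T,T+1]$ the control $u=0$ is interior. Hence $\psi=0$ there, and then $\phi=0$. If $\lambda_0=0$, the adjoint variables would vanish identically. So we may take $\lambda_0=1$, and
$$
\begin{gathered}
\dot\phi=\nabla L_\varepsilon-\big(\partial_x(f_\varepsilon+G_\varepsilon u)\big)^{\top}\psi,\qquad \dot\psi=-\phi-(\partial_yf_\varepsilon)^{\top}\psi,\\
\langle G_\varepsilon^{\top}\psi,u\rangle=|G_\varepsilon^{\top}\psi|,\qquad q(T)=0,\qquad\phi(T)=\psi(T)=0 .
\end{gathered}\tag{4}
$$
By an *extremal* we mean an admissible trajectory together with a solution of (4), both extended by zero for $t>T$. Scaling divides $\phi$ by $\lambda^{2p-1}$ and $\psi$ by $\lambda^{2p}$. For optimal solutions, Lemma 1 and Gronwall's inequality give
$$
|\phi|\le C\tau^{2p-1},\qquad|\psi|\le C\tau^{2p}.\tag{5}
$$

Let $Q=(-\varepsilon_0,\varepsilon_0)\times\Sigma$. A point $(\varepsilon,q)\in Q$ stands for the problem $P^\varepsilon$ with initial state $q$. For $\varepsilon>0$ this is, up to scaling, P1 with initial state $\delta_\varepsilon q$.

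**Lemma 2.** *Let $(\varepsilon_n,q_n^0)\to(\varepsilon,q^0)$ in $Q$. Every sequence of corresponding optimal solutions has a subsequence that converges to an optimal solution for $(\varepsilon,q^0)$. The states and adjoint variables converge uniformly, and $T_n\to T$.*

*Proof.* In the $n$-th problem, use an optimal control of the limit problem up to its hitting time. The end points tend to the origin, so (3) gives $\limsup V_{\varepsilon_n}(q_n^0)\le V_\varepsilon(q^0)$.

Pass to a subsequence along which the states and adjoint variables converge uniformly and the controls converge weakly-$*$. All equations are affine in $u$. So the limit is admissible, is optimal, and satisfies the adjoint equations with zero terminal data. Clearly $T\le\liminf T_n$, and $T_n-T\le C\mu(q_n(T))\to0$ by Lemma 1. ∎

Since P1 need not be convex, we need a sufficient condition for optimality.

**Lemma 3.** *For every $K\ge1$ there is $\varepsilon(K)>0$ with the following property. Let $|\varepsilon|\le\varepsilon(K)$, and let an extremal of $P^\varepsilon$ with $T=1$ satisfy*
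$$
\mu(q)\le K,\qquad K^{-1}\tau^{2p}\le|\psi|\le K\tau^{2p}.
$$
*Then it is the only optimal solution with its initial state.*

*Proof.* Let $(q+\Delta q,u+\Delta u)$ be an optimal solution with the same initial state. Both trajectories lie in the convex set $\{\mu\le RK\}$. Near the origin the Hessian of $L$ is at least $(1-O(|x|))|x|^{p-2}E$. So $L_\varepsilon$ is convex on this set for small $\varepsilon$. By (4) and Taylor's formula,
$$
\frac d{dt}\big(\langle\phi,\Delta x\rangle+\langle\psi,\Delta y\rangle\big)=\langle\nabla L_\varepsilon,\Delta x\rangle+\langle G_\varepsilon^{\top}\psi,\Delta u\rangle+\langle\psi,\mathcal R\rangle,\tag{6}
$$
where $|\mathcal R|\le C\varepsilon^2(|\Delta q|^2+|\Delta u|^2)$. The integral of the left side over $[0,1]$ is zero.

Since $u=G_\varepsilon^{\top}\psi/|G_\varepsilon^{\top}\psi|$ and $|u+\Delta u|\le1$, we have $-\langle G_\varepsilon^{\top}\psi,\Delta u\rangle\ge\frac12|G_\varepsilon^{\top}\psi||\Delta u|^2$. Therefore
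$$
0\ge\Delta J\ge\int_0^1\langle\nabla L_\varepsilon,\Delta x\rangle\,dt\ge\int_0^1\tau^{2p}\big((c-C\varepsilon^2)|\Delta u|^2-C\varepsilon^2|\Delta q|^2\big)dt .
$$
Gronwall's inequality gives $|\Delta q(t)|\le C\int_0^t|\Delta u|$. Since $\tau$ decreases, it follows that $\tau^{2p}|\Delta q(t)|^2\le C\int_0^1\tau^{2p}|\Delta u|^2$. Hence $\Delta u=0$ on $[0,1]$ if $\varepsilon$ is small. ∎

### 3.2. Model problem

P2 is strictly convex in $x(\cdot)$, so its optimal solutions are unique. By Lemma 2 and scaling, the hitting time $T_0(q)$ and the initial adjoint vector $(\phi,\psi)(q)$ are continuous functions of the initial state $q\ne0$.

For P2 we have $\mathcal R=0$ in (6). Integrating (6) for optimal solutions from two different points gives
$$
V_0(q')-V_0(q)\ge-\langle(\phi,\psi)(q),\,q'-q\rangle .
$$
Exchanging $q$ and $q'$ and using continuity, we see that $V_0$ is $C^1$ away from the origin.

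Where $\psi\neq0$, the extremals of P2 satisfy
$$
\ddot x=\psi/|\psi|,\qquad\ddot\psi=-|x|^{p-2}x .\tag{7}
$$
The functions $x=X\tau^{2+i\alpha}$, $\psi=\Psi\tau^{2p+i\alpha}$ solve (7) if and only if
$$
aX=\Psi/|\Psi|,\qquad b\Psi=-|X|^{p-2}X,\tag{8}
$$
where $a=(2+i\alpha)(1+i\alpha)$ and $b=(2p+i\alpha)(2p-1+i\alpha)$. These equations are solvable exactly when $ab$ is real and negative. We have
$$
\operatorname{Im}(ab)=2(2p+1)\alpha(3p-1-\alpha^2),
$$
and $ab>0$ for $\alpha=0$. So necessarily $\alpha^2=3p-1$. Put
$$
N=p(p+1)=(p-1)^2+\alpha^2,\qquad M=3(4p-1)N .
$$
Then
$$
a=3(1-p+i\alpha),\qquad b=(4p-1)(p-1+i\alpha),\qquad ab=-M<0 .\tag{9}
$$
Thus for each sign of $\alpha$ there is one solution of (8) up to rotation, and $|X|=1/(3\sqrt N)$. For $p=2$ these are the spirals of [2, 4].

### 3.3. Flat solutions

For a state $q\ne0$ of P2 consider the quadratic form in $e\in\mathbb R^2$
$$
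I_q(e)=-\langle x,e\rangle\langle\phi,e\rangle-\langle y,e\rangle\langle\psi,e\rangle .
$$
Differentiating along the optimal solution from $q$ and using $\psi=|\psi|u$, we get
$$
I_q(e)=\int_0^T\big(|x|^{p-2}\langle x,e\rangle^2+|\psi|\langle u,e\rangle^2\big)dt.\tag{10}
$$
Let $j(q)=\min_{|e|=1}I_q(e)$. This function is continuous and does not increase along optimal solutions of P2.

Moreover, $j(q)=0$ if and only if $x\wedge y=0$. Indeed, $I_q(e)=0$ forces $\langle x(t),e\rangle\equiv0$. Conversely, if $x$ and $y$ lie on a line through the origin, then uniqueness and reflection symmetry keep the solution on that line.

Put $\rho(q)=j(q)/T_0(q)^{2p+1}$. This function is continuous and invariant under dilations, and it has the same zeros as $x\wedge y$. Hence an optimal solution of P1 is flat if and only if $\rho(q(t))\to0$.

**Lemma 4.** *There are $\theta\in(0,1)$ and $\rho_0>0$ such that every optimal solution of P2 with $\rho(q^0)\le\rho_0$ satisfies $\rho(q((1-\theta)T))\le\rho(q^0)/2$.*

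*Proof.* First consider a solution lying on a line, and treat $x$ and $\psi$ as scalars. The function $\psi$ has a zero in $(0,T)$. Indeed, if for instance $\psi>0$ there, then $x=\tau^2/2$ and $\ddot\psi<0$, and the terminal conditions give $\psi<0$.

At a zero $t_1\in(0,T)$, formula (10) gives $x\dot\psi=-x\phi>0$. So the zero is simple and $x(t_1)\ne0$. Simple zeros persist under small perturbations. By Lemma 2 and compactness, there is $\theta\in(0,1)$ such that every solution on a line has a zero of $\psi$ in $(0,(1-\theta)T)$.

Now let $q_n^0\in\Sigma$ and $0<j_n=j(q_n^0)\to0$. It suffices to show that, along a subsequence,
$$
j\big(q_n((1-\theta)T_n)\big)/j_n\to0.\tag{11}
$$
After rotations we may assume that the minimum $j_n$ is attained at $e=(0,1)$. By Lemma 2 we may also assume that the solutions converge to a solution $(x,\psi)$ on the first coordinate axis. Choose a zero $t_1$ of $\psi$ and an interval $\mathcal I=[t_1,t_1+h_0]\subset(0,(1-\theta)T)$ on which
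$$
x\ne0,\qquad c(t-t_1)\le|\psi|\le C(t-t_1).
$$

Let $\xi_n$ and $\eta_n$ be the second components of $x_n$ and $\psi_n$, divided by $\sqrt{j_n}$. Then
$$
\eta_n=|\psi_n|\ddot\xi_n,\qquad\ddot\eta_n=-|x_n|^{p-2}\xi_n,\qquad\int_0^{T_n}\big(|x_n|^{p-2}\xi_n^2+|\psi_n|\ddot\xi_n^2\big)dt=1 .
$$
So $\xi_n$, $\eta_n$ and $\ddot\eta_n$ are bounded in $L^2(\mathcal I)$. Hence $\eta_n$ is bounded in $C^1(\mathcal I)$, and a subsequence converges uniformly to a Lipschitz function $\eta$.

For each $d>0$ we have $\int_{\mathcal I}\eta_n^2/(|\psi_n|+d)\le1$. Therefore $\int_{\mathcal I}\eta^2/|\psi|\le1$. Since $1/|\psi|$ is not integrable at $t_1$, it follows that $\eta(t_1)=0$. Thus $|\eta|\le C(t-t_1)$.

Fix $h\in(0,h_0/2)$. The constants below do not depend on $h$. On $[t_1+h,t_1+h_0]$ the functions $\ddot\xi_n$ converge uniformly to $\eta/|\psi|$, which is bounded by $C$. Together with the $L^2$ bound on $\xi_n$, this gives at $t=t_1+h$, for large $n$,
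$$
|\xi_n|+|\dot\xi_n|\le C,\qquad|\eta_n|+|\psi_n|\le Ch .
$$
At this instant put $k_n=\xi_n/x_{n,1}$ and $e_n=(-k_n\sqrt{j_n},\,1)$, where the index $1$ denotes the first component. Then $|k_n|\le C$, $|e_n|\ge1$ and $\langle x_n,e_n\rangle=0$. Hence
$$
j(q_n(t))\le I_{q_n(t)}(e_n)=-j_n(\dot\xi_n-k_ny_{n,1})(\eta_n-k_n\psi_{n,1})\le Chj_n .
$$
Since $j$ does not increase and $h$ is arbitrarily small, (11) follows. ∎

**Lemma 5.** *If $\varepsilon_*$ is small, the following holds for optimal solutions of P1 starting in $U$.*

(i) *A solution that meets the set $\{\rho\le\rho_0\}$ before time $T$ is flat.*

(ii) *A solution that is not flat is the only optimal solution with its initial state. Its control is continuous on $[0,T)$ and makes infinitely many turns.*

*Proof.* (i) In P2, monotonicity of $j$ gives $\rho(q(t))\le\theta^{-2p-1}\rho(q^0)$ for $t\le(1-\theta)T$. Combine this with Lemmas 2 and 4 and scaling. We obtain a nondecreasing function $\zeta$ with $\zeta(+0)=0$ such that optimal solutions of P1 with $\rho(q^0)\le\rho_0$ satisfy
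$$
\rho(q((1-\theta)T))\le\tfrac12\rho(q^0)+\zeta(\mu(q^0)),\qquad
\max_{t\le(1-\theta)T}\rho(q(t))\le\theta^{-2p-1}\rho(q^0)+\zeta(\mu(q^0)).
$$
Take $\varepsilon_*$ with $\zeta(R\varepsilon_*)\le\rho_0/2$. If $\rho(q(t_0))\le\rho_0$, we can apply these inequalities successively at the instants $t_n=T-\theta^n(T-t_0)$. Since $\mu(q(t_n))\to0$, the first gives $\rho(q(t_n))\to0$. The second then gives $\rho(q(t))\to0$.

(ii) Let $q\in\Sigma$ with $\rho(q)\ge\rho_0$, and let $e$ be a unit vector orthogonal to $x$. In P2 we have $0<I_q(e)=-\langle y,e\rangle\langle\psi,e\rangle$, so $x\wedge\psi\ne0$. By Lemma 2 and compactness, $|x\wedge G_\varepsilon^{\top}\psi|\ge c$ at the initial instant, for all optimal solutions of $P^\varepsilon$ from such states and all small $\varepsilon$.

By (i), a solution that is not flat stays in $\{\rho>\rho_0\}$. By scaling, at all $t<T$ it satisfies
$$
|\psi|\ge c\tau^{2p},\qquad x\wedge u\ne0,\qquad|x\wedge y|\ge c\mu^3,
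$$
with $c$ independent of the solution. Scale it to hitting time $1$ and apply (5) and Lemma 3. This gives uniqueness when $\varepsilon_*$ is small.

The control is continuous because $\psi\ne0$. The derivative of $\arg x$ equals $(x\wedge y)/|x|^2$. It has constant sign, and its modulus is at least $c/\tau$. So $|\arg x|\to\infty$. Since $x\wedge u\neq0$, also $|\arg u|\to\infty$. ∎

### 3.4. Blowing up the singularity

We use the remaining time as the scale. For an extremal of $P^\varepsilon$ put
$$
r=\varepsilon\tau,\qquad z=(z_1,z_2,z_3,z_4)=\Big(\frac x{\tau^2},\ \frac y\tau,\ \frac\phi{\tau^{2p-1}},\ \frac\psi{\tau^{2p}}\Big),\qquad s=-\log\tau .
$$
With a prime denoting $d/ds$, we obtain the autonomous system
$$
\begin{aligned}
r'&=-r,\qquad z_1'=2z_1+z_2,\qquad z_2'=z_2+f_r+G_ru,\\
z_3'&=(2p-1)z_3+\nabla L_r-\big(\partial_x(f_r+G_ru)\big)^{\top}z_4,\\
z_4'&=2pz_4-z_3-(\partial_yf_r)^{\top}z_4,\qquad u=G_r^{\top}z_4/|G_r^{\top}z_4|.
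\end{aligned}\tag{12}
$$
The data are evaluated at $(z_1,z_2)$, and $\partial_x$ is taken at fixed $u$. The system is smooth for small $|r|$ wherever $z_1\ne0$ and $z_4\ne0$. Conversely, a bounded solution of (12) on $s\ge0$ gives an extremal of $P^{r(0)}$ with $T=1$.

On the invariant hyperplane $r=0$, system (12) is equivalent to (7). The solutions of (8) give two periodic orbits $\Gamma_\pm$ in this hyperplane, one for each sign of $\alpha$.

### 3.5. Periodic solutions

**Lemma 6.** *The characteristic exponents of $\Gamma_\pm$ in (12) are*
$$
-1,\quad0,\quad1,\quad2p,\quad2p+1,\quad\kappa\pm i\omega,\quad2p+1-\kappa\pm i\omega,
$$
*where $\omega>0$ and $\kappa<p+\frac12$. The function $\kappa(p)$ equals $-\chi(p)$ times a smooth positive function. At $p=p_*$ we have $\omega^2=11p_*-4$.*

*Proof.* The variational equation is block triangular, and $r'=-r$ contributes the exponent $-1$. To find the other eight, linearize (7) by putting
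$$
x=X\tau^{2+i\alpha}(1+\xi),\qquad\psi=\Psi\tau^{2p+i\alpha}(1+\eta).
$$
In terms of $z$ this is a periodic change of variables. With $D=\tau\,d/d\tau=-d/ds$, we obtain equations with constant coefficients:
$$
A(D)\xi=i\operatorname{Im}\eta,\qquad B(D)\eta=(p-1)\operatorname{Re}\xi+i\operatorname{Im}\xi,
$$
where
$$
A(\lambda)=\frac{(\lambda+2+i\alpha)(\lambda+1+i\alpha)}a,\qquad B(\lambda)=\frac{(\lambda+2p+i\alpha)(\lambda+2p-1+i\alpha)}b .
$$
Write $A=A_1+iA_2$ and $B=B_1+iB_2$ with real polynomials $A_k$, $B_k$. The exponents are the negatives of the roots of
$$
\Delta(\lambda)=\det\begin{pmatrix}A_1&-A_2&0&0\\A_2&A_1&0&-1\\1-p&0&B_1&-B_2\\0&-1&B_2&B_1\end{pmatrix}
=(A_1^2+A_2^2)(B_1^2+B_2^2)-A_1B_1+(p-1)A_2B_2 .
$$

Put $\nu=\lambda(\lambda+2p+1)$. From (9),
$$
\begin{aligned}
3NA_1&=N(2\lambda+3)-(p-1)\nu,&3NA_2&=-\alpha\nu,\\
(4p-1)NB_1&=N(2\lambda+4p-1)+(p-1)\nu,&(4p-1)NB_2&=-\alpha\nu .
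\end{aligned}
$$
Hence
$$
M^2\big(A_1B_1-(p-1)A_2B_2\big)=M^2+4(3p-1)M\nu-6(p-1)(2p-1)(4p-1)\nu^2 .
$$
Next, $M^2(A_1^2+A_2^2)(B_1^2+B_2^2)$ is the product of the two polynomials
$$
\begin{aligned}
\big((\lambda+1)^2+\alpha^2\big)\big((\lambda+2p)^2+\alpha^2\big)&=\nu^2+2(5p-1)\nu+M,\\
\big((\lambda+2)^2+\alpha^2\big)\big((\lambda+2p-1)^2+\alpha^2\big)&=\nu^2+2(7p-3)\nu+M .
\end{aligned}
$$
Subtracting, we find
$$
\begin{aligned}
M^2\Delta&=\nu^4+8(3p-1)\nu^3+(72p^3+74p^2-52p+6)\nu^2+4(3p-1)M\nu\\
&=\nu(\nu+2p)(\nu^2+2\beta\nu+\gamma),
\end{aligned}
$$
where
$$
\beta=11p-4,\qquad\gamma=6(p+1)(3p-1)(4p-1).
$$

The factors $\nu$ and $\nu+2p$ give the exponents $0$, $2p+1$, $1$ and $2p$. For $p\ge2$ we have $\gamma-\beta^2=72p^3-91p^2+52p-10>0$. Put
$$
m=2p+1,\qquad\Lambda=m^2/4-\beta+i\sqrt{\gamma-\beta^2}.
$$
The remaining exponents are $m/2\pm\sqrt\Lambda$ and their conjugates. They have the stated form, with $\kappa=m/2-\operatorname{Re}\sqrt\Lambda$ and $\operatorname{Re}\sqrt\Lambda>0$. Since $2(\operatorname{Re}\sqrt\Lambda)^2=|\Lambda|+\operatorname{Re}\Lambda$,
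$$
-2\kappa(m-\kappa)=|\Lambda|-\frac{m^2}4-\beta=\frac{\gamma-\beta^2-m^2\beta}{|\Lambda|+m^2/4+\beta}=\frac{\chi(p)}{|\Lambda|+m^2/4+\beta}.
$$
This proves the assertion about $\kappa$. If $\kappa=0$, then $\lambda=\pm i\omega$ are roots of the last factor, so $-\omega^2=\operatorname{Re}\nu=-\beta$. ∎

For $p=2$ the lemma gives $\kappa\pm i\omega\approx0.341\pm4.051i$, in agreement with [7, Lemma 1]. For $p=4$ it gives $\kappa\pm i\omega\approx-0.050\pm6.360i$.

### 3.6. Proof of the main results

We first check that every spiral of P1, for any $p\ge2$, tends to $\Gamma_+$ or $\Gamma_-$ in the variables $(r,z)$. Let $x=X\tau^{2+i\alpha}(1+o(1))$. By (4) and (5),
$$
\dot\phi=|x|^{p-2}x+O(\tau^{2p}),\qquad\dot\psi=-\phi+O(\tau^{2p}).
$$
Integrating from $T$ gives the leading term of $\phi$, and then $\psi=\Psi\tau^{2p+i\alpha}(1+o(1))$ with $b\Psi=-|X|^{p-2}X$. Hence $\ddot x=(\Psi/|\Psi|)\tau^{i\alpha}+o(1)$. Two more integrations give the leading term of $y$ and the relation $aX=\Psi/|\Psi|$. So (8) holds and $(r,z)\to\Gamma_\pm$. In particular $\alpha\ne0$, so a spiral is not flat.

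**Proof of Theorem 1.** By Lemma 6, the orbits $\Gamma_\pm$ are hyperbolic for $p\ne p_*$. We use the stable manifold theorem [12, Ch. IX] in the following form. A hyperbolic periodic orbit with $k$ exponents of negative real part has a smooth local stable manifold of dimension $k+1$. Solutions on it tend to the orbit exponentially, with an asymptotic phase. Every solution tending to the orbit eventually lies on it.

Let $W_\pm$ be these manifolds for $\Gamma_\pm$, and put $W=W_+\cup W_-$. By Lemma 6, $\dim W=2$ for $p<p_*$ and $\dim W=4$ for $p>p_*$.

(a) The values of $\alpha$ and $|X|$ follow from (8), and the remainder estimates follow from exponential convergence with asymptotic phase. Uniqueness follows from Lemma 5(ii).

For (b) and (c), take $W$ so small that Lemma 3 applies, with a single constant $K$, to all solutions starting on $W$. Then each $(r,z)\in W$ gives the unique optimal solution of $P^r$ from $(z_1,z_2)$, and this solution is a spiral with hitting time $1$. Define
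$$
\pi:W\to Q,\qquad\pi(r,z)=\big(r\bar\mu,\ \delta_{1/\bar\mu}(z_1,z_2)\big),\qquad\bar\mu=\mu(z_1,z_2).
$$
By scaling, the problem represented by $\pi(r,z)$ has a unique optimal solution, which is a spiral with hitting time $1/\bar\mu$. This solution determines $\bar\mu$, and hence $r$, $z_1$ and $z_2$. By (4) it also determines $z_3$ and $z_4$. Thus $\pi$ is smooth and injective.

(b) Let $p<p_*$. The hyperplane $r=0$ contains no stable direction, so $W$ is transversal to it. We may therefore take $W_\pm$ to be cylinders with coordinates $r\in(-r_0,r_0)$ and the phase on $\Gamma_\pm$. Since $r'=-r$, a solution on $W$ stays on $W$ in backward time as long as $|r|<r_0$.

Every spiral eventually lies on $W$, and (12) has unique solutions near $W$. So a spiral of P1 with $T<r_0$ lies on $W$ from the start. For small $\varepsilon_*$ it follows that
$$
\mathcal S=\{\delta_\varepsilon q:\ (\varepsilon,q)\in\pi(W),\ 0<\varepsilon<\varepsilon_*\}.
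$$
Along $\Gamma_\pm$, the first component of $d\pi$ is $\bar\mu\,dr$, and the tangent vector to $\Gamma_\pm$ is mapped to a nonzero infinitesimal rotation. Hence $\pi$ is an embedding near $\Gamma_\pm$. This proves (b).

(c) Let $p>p_*$. Both $W$ and $Q$ have dimension four, so $\pi(W)$ is open in $Q$ by invariance of domain. It contains the two circles $\pi(\Gamma_\pm)\subset\{0\}\times\Sigma$. For small $\varepsilon_*$ it therefore contains $(-\varepsilon_*,\varepsilon_*)\times O$, where $O$ is an open neighbourhood of these circles in $\Sigma$. So $\mathcal S$ contains the cone over $O$, and every spiral eventually enters this cone.

Let $q^0\in\mathcal S$. Its optimal solution is unique and enters the cone. By Lemma 2, optimal solutions from all nearby states enter the cone too. Their remaining parts are optimal, so they are spirals. Thus $\mathcal S$ is open. ∎

The Corollary is the case $p=4>p_*$.

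**Proof of Theorem 2.** By Lemma 5(i), $\mathcal F$ contains the cone $U\cap\{\rho<\rho_0\}$. It is disjoint from $\mathcal S$ because spirals are not flat.

Suppose that $q_n^0\to q^0\in\mathcal F$ and that each $q_n^0$ has an optimal solution that is not flat. By Lemma 2, a subsequence converges to an optimal solution from $q^0$. This solution is flat, so it enters $\{\rho<\rho_0\}$. Then so do the solutions of the subsequence for large $n$, contradicting Lemma 5(i). This proves (a).

Part (b) is Lemma 5(ii). For $p>p_*$ the sets $\mathcal S$ and $\mathcal F$ are open and disjoint, so they cannot cover a path joining them. This proves (c). ∎

**Proof of Theorem 3.** (a) On the set $x\wedge y\ne0$, the optimal feedback $u(q)=\psi/|\psi|$ of P2 is continuous, by Section 3.2 and the proof of Lemma 5(ii). It commutes with rotations and is invariant under dilations. In the time $d\varsigma=|x|^{-1/2}dt$, the closed-loop system takes the form
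$$
\frac{dv}{d\varsigma}=\frac{u|x|}{x}+v\Big(\frac12\operatorname{Re}v-v\Big),\qquad\frac{dx}{d\varsigma}=vx .\tag{13}
$$
The right side of the first equation is a continuous function of $v\in\mathbb C\setminus\mathbb R$ alone.

Since $V_0$ is $C^1$, differentiation along optimal solutions gives $\langle\nabla V_0,(y,u(q))\rangle=-|x|^p/p$ wherever $x\wedge y\ne0$. So along any solution of (13), the cost equals the decrease of $V_0$. Every such solution is therefore an arc of an optimal trajectory. In particular, the equation for $v$ has unique forward solutions.

At a stationary point $v_0$ we have $x=x^0e^{v_0\varsigma}$, and $\tau=\mathrm{const}\cdot|x|^{1/2}$ by homogeneity of $T_0$. Hence $x=X\tau^{2+i\alpha}$. So the only stationary points are the two values of $v$ on $\Gamma_\pm$.

A closed orbit gives an optimal arc from a state $q$ to a rotation of $\delta_\lambda q$. Here $\lambda<1$, because $T_0$ decreases along the arc. By uniqueness, the optimal solution consists of rotated and dilated copies of this arc. Thus $v$ is periodic in $\log\tau$, and the solution is a modulated spiral.

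By Theorem 2(c), there is an optimal solution that is neither a spiral nor flat. Any such solution avoids $\{\rho\le\rho_0\}$ and all dilates of $O$. Hence $v$ stays in a compact subset of $\mathbb C\setminus\mathbb R$ without stationary points. Also $\varsigma\to\infty$ as $t\to T$, because $|x|\le C\tau^2$. Either $v$ returns to an earlier value and is periodic from then on, or the Poincaré–Bendixson theorem for continuous vector fields [12, Ch. VII, Theorem 4.1] applies. In both cases the limit set is a closed orbit.

(b) Take the quotient of system (12) on $r=0$ by rotations. Then $\Gamma_+$ becomes an equilibrium of a smooth seven-dimensional system depending on $p$. Its eigenvalues are the exponents of Lemma 6 with the first two entries, $-1$ and $0$, removed. At $p=p_*$ the simple pair $\pm i\omega$ crosses the imaginary axis with nonzero speed, and no other eigenvalue lies on that axis.

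Under these conditions, Hopf's theorem [13] gives a continuous family of closed orbits, indexed by small $h>0$, at parameter values $p_h\to p_*$. As $h\to0$, the orbits shrink to the equilibrium and their minimal periods $\Pi_h$ tend to $2\pi/\omega$.

Their lifts $z(s)$ stay near $\Gamma_+$, so by Lemma 3 they give optimal solutions. Along them $v$ is periodic and nonreal. It is nonconstant, since otherwise $z$ would lie on $\Gamma_+$. So these solutions are modulated spirals. They satisfy
$$
z(s+\Pi_h)=e^{i\Theta_h}z(s),
$$
where $\Theta_h$ is the increment of $\arg z_1$ over one period. It depends continuously on $h$ and tends to $-2\pi\alpha/\omega$ as $h\to0$.

At $p=p_*$,
$$
\frac{\alpha^2}{\omega^2}=\frac{3p_*-1}{11p_*-4}.
$$
This number is irrational because $p_*$ is, so $\alpha/\omega$ is irrational. If $\Theta_h/2\pi$ were rational for all small $h$, it would be constant by continuity, and its limit would be rational. Hence $\Theta_h/2\pi$ is irrational for some arbitrarily small $h$.

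For such $h$, the control $u=z_4/|z_4|$ is $e^{i\Theta_hs/\Pi_h}$ times a $\Pi_h$-periodic function. The frequencies $\Theta_h/\Pi_h$ and $2\pi/\Pi_h$ are rationally independent. If $u$ were periodic in $s$, then integrating (7) from $T$ would show that $z$ is periodic. Its period would be $k\Pi_h$ for an integer $k\ge1$ with $e^{ik\Theta_h}=1$, which is impossible. ∎
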